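\documentclass[runningheads]{llncs}
\usepackage{amsmath,amssymb,algorithm,algorithmic,float}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\eps}{\varepsilon}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\DeclareMathOperator{\dist}{dist}

\begin{document}
\title{On the Complexity of Convex Optimization with Exact Values and Stochastic Subgradients on Ellipsoids}
\author{Claude}
\date{Autonomous unpublished manuscript}
\titlerunning{Exact Values and Stochastic Subgradients on Ellipsoids}
\institute{}
\maketitle

\begin{abstract}
Stochastic mirror descent methods for convex problems with functional constraints use an oracle which returns exact values and unbiased stochastic subgradients. Their estimate $O(\eps^{-2})$ is optimal on a ball of large dimension, and without the values it would be optimal on every domain. We ask how the complexity depends on the shape of the domain when the values are fully used, and we answer for every ellipsoid. If the semi-axes are $1=d_1\ge d_2\ge\dots$, the complexity is the least product $kK$ such that $k\le K$, $d_{k+1}\le\eps\sqrt{kK}$ and $d_{K+1}\le\eps K/\sqrt k$, up to powers of $\ln(1/\eps)$ and uniformly in the dimension. For $d_j=j^{-\alpha}$ the exponent $2$ is replaced by $(8\alpha+6)/(4\alpha^2+6\alpha+3)$. The upper bound is attained by a new switching method, which works on any convex body with any number of constraints. The lower bound holds for all randomized methods, even though the values have unlimited precision.
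\end{abstract}

\section{Introduction}

Large non-smooth convex problems are commonly solved by subgradient and mirror descent methods \cite{NY}. When a subgradient is expensive, one takes an unbiased estimate of it \cite{NJLS}. Functional constraints can be treated by switching between steps for the objective and steps for the constraints \cite{Polyak,Bay}. Alkousa \cite{Alk}, following the deterministic scheme of \cite{Ston}, lets the step be taken for any one violated constraint.

The oracle in \cite{Alk} has a particular feature: the subgradients are noisy, but the values of the objective and of the constraints are exact. The algorithm uses values only to choose the type of the step. Its estimate $O(\eps^{-2})$ is called optimal by reference to \cite{NY}, which is justified on a ball of large dimension. However, the problem is posed for an arbitrary set and norm. This leads to our question: \emph{what is the complexity of this oracle on a given domain?}

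Much is known about the neighbouring oracles. With stochastic subgradients alone, $\Omega(\eps^{-2})$ calls are needed already on a segment \cite{NY,ABRW}, so the shape of the domain is irrelevant. With exact subgradients the shape matters. For example, $\tilde O(\eps^{-1})$ calls suffice for Euclidean Lipschitz functions on the $\ell_1$-ball \cite{BGMM,Log}, where the tilde hides logarithmic factors. With values alone, $\tilde O(n^2)$ calls suffice in dimension $n$ \cite{Prot,LSV}, and Kerger \cite{Ker} proved a nearly matching bound for deterministic methods. Stochastic gradients have been combined with full gradients for smooth problems \cite{MJ}, and surrogate gradients have been used to guide finite differences \cite{GES}. To our knowledge, none of this work determines how the complexity of the oracle of \cite{Alk} depends on the domain.

We show that on an ellipsoid with semi-axes $1=d_1\ge d_2\ge\dots$ the complexity equals, up to powers of $\ln(1/\eps)$,
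\begin{equation}\label{Nstar}
N_*(\eps)=\min\Big\{kK:\ 1\le k\le K,\quad d_{k+1}\le\eps\sqrt{kK},\quad d_{K+1}\le\frac{\eps K}{\sqrt k}\Big\},
\end{equation}
where $k,K$ are integers. The first condition on the axes says that stochastic subgradients are accurate enough outside the $k$ longest axes. The second is the price of the interaction between these axes and the others. For $d_j=j^{-1/2}$ we obtain $\eps^{-10/7}$, while the bounds quoted above give only $\eps^{-2}$. The main difficulty is to optimize along the $k$ long axes with logarithmically many values per iteration, instead of $k$.

Several ingredients are borrowed. We use continuous exponential weights with a one-sample estimate of a linear function \cite{DHK,HEK}, and we add curvature along subgradients as the online Newton step does \cite{HAK}. Computing exactly on a sampled subspace and estimating the remainder is the principle of \cite{MMMW}. Finite differences at a random point come from \cite{LSV}, and the treatment of points outside the domain from \cite{CO}. The lower bound uses a probabilistic counterpart of the observation in \cite{Ker} that the uncertainty about a maximum of affine functions is a product over its pieces. The new parts are the potential of Section \ref{s4}, with Lemma \ref{curv}, and the two-scale instance of Section \ref{s5}, with its analysis.

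Section \ref{s2} states the problem and the known facts that we need. Section \ref{s3} describes the information available at one switching step. Section \ref{s4} gives the method and its estimate, and Section \ref{s5} gives the lower bound. Examples are collected in Section \ref{s6}.

\section{Problem Statement and Basics of Log-Concave Distributions}\label{s2}

Let $\|\cdot\|$ be a Euclidean norm on $\R^n$ and let $Q$ be a compact convex set with non-empty interior. For convex functions $f,g_1,\dots,g_m$ on $Q$ and $g=\max_jg_j$, consider the problem
\begin{equation}\label{prob}
f(x)\to\min_{x\in Q,\ g(x)\le0},
\end{equation}
and assume that it has a solution $x_*$. Each $\varphi\in\{f,g_1,\dots,g_m\}$ has a stochastic subgradient with
\begin{equation}\label{oracle}
\E\,\nabla\varphi(x,\xi)\in\partial\varphi(x),\qquad\|\nabla\varphi(x,\xi)\|\le1\quad\text{a.s.}
\end{equation}
In particular, these functions are $1$-Lipschitz. A \emph{call} at $x\in Q$ returns their exact values and an independent stochastic subgradient of one of them, chosen by the method. This is the information available at one iteration in \cite{Alk}.

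A point $x\in Q$ is an \emph{$\eps$-solution} if $f(x)-f(x_*)\le\eps$ and $g(x)\le\eps$. Let $\mathcal C(Q,\eps)$ be the least $T$ such that some randomized method finds an $\eps$-solution of every problem \eqref{prob}--\eqref{oracle} with probability at least $3/4$, using at most $T$ calls. The method knows $Q$, and computations with real numbers are free.

The Kolmogorov widths of $Q$ are
$$
d_j=\min_{\dim S<j}\ \max_{x\in Q}\ \dist(x,S),
$$
where $S$ runs over linear subspaces. They vanish for $j>n$. For an ellipsoid centred at the origin they are its semi-axes. We normalize $d_1=1$, take $0<\eps\le1/2$, and define $N_*$ by \eqref{Nstar}. The pair $(1,\lceil\eps^{-2}\rceil)$ and the replacement of $K$ by $qK$ show that
\begin{equation}\label{scale}
N_*(\eps)\le2\eps^{-2},\qquad N_*(\eps)\le q\,N_*(\sqrt q\,\eps)\quad(q=1,2,\dots).
\end{equation}

Below, $C,C_0,C_1$ are absolute constants. Log-concavity is preserved by linear images, convolutions and restrictions to convex sets. The following facts are known, see \cite[Section 5]{LV} for (i), (ii) and \cite{BL} for (iii).

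\begin{lemma}\label{known}
Let $X$ be a log-concave real random variable with $\E X^2\le s^2$.
\begin{enumerate}
\item[(i)] $\Prob(X\le\E X)\ge1/e$.
\item[(ii)] $\Prob(|X|>ts)\le e^{1-t}$ for all $t\ge0$.
\item[(iii)] If $W_0\succ0$ and $U(x)-\frac12\ip{W_0x}{x}$ is convex on $\R^n$, then the covariance matrix of the density proportional to $e^{-U}$ is at most $W_0^{-1}$.
\end{enumerate}
\end{lemma}

By (ii), $\E|X|^j\le e\,j!\,s^j$. Expanding the exponential, we get
\begin{equation}\label{mgf}
\ln\E e^{-X}\le6s^2\qquad\text{if }\E X=0\text{ and }s\le1/2.
\end{equation}

\section{The Switching Step with Exact Values}\label{s3}

Given $\mu\in\R^n$, let $\bar x$ be its projection onto $Q$. Put $\nu=(\mu-\bar x)/\|\mu-\bar x\|$, or $\nu=0$ if $\mu\in Q$. Take a closed coordinate cube in the interior of $Q$, all of whose points are within $\eps/2$ of $\bar x$, and draw $x$ uniformly from it. Almost surely all our functions are differentiable at $x$.

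We use the rule of \cite{Alk}. If $g(x)\le\eps$, the step is \emph{productive} and $\varphi=f$. Otherwise $\varphi$ is any constraint with $\varphi(x)>\eps$. Put
$$
a=\tfrac12\big(\nabla\varphi(x)+\nu\big).
$$
If $x$ is not an $\eps$-solution, then $\ip{\nabla\varphi(x)}{x-x_*}\ge\varphi(x)-\varphi(x_*)>\eps$. Also $\ip{\nabla\varphi(x)}{\mu-x}\ge-\|\mu-\bar x\|-\eps/2$ and $\ip{\nu}{\mu-x_*}\ge\|\mu-\bar x\|$. Adding these inequalities gives
\begin{equation}\label{margin}
\Delta:=\ip{a}{\mu-x_*}\ge\eps/4.
\end{equation}

The vector $a$ is unknown, and we can learn about it in two ways, each costing one call. A \emph{sample} is the vector $G=\frac12(\nabla\varphi(x,\xi)+\nu)$, for which $\E G=a$ and $\|G\|\le1$. A \emph{measurement} is the number $\ip ah$ for a chosen $h$. It is computed by a finite difference, with the following accuracy.

\begin{lemma}\label{fd}
Let $b$ be the side of the cube. For all $\tau>0$ such that the $\tau\sqrt n$-neighbourhood of the cube lies in $Q$,
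$$
\E\max_{\varphi\in\{f,g_1,\dots,g_m\}}\ \max_{\|h\|=1}\Big|\frac{\varphi(x+\tau h)-\varphi(x)}{\tau}-\ip{\nabla\varphi(x)}{h}\Big|\le\frac{2(m+1)n^2\tau}{b}.
$$
\end{lemma}
\begin{proof}
Fix $\varphi$. The function $h\mapsto\varphi(x+h)-\varphi(x)-\ip{\nabla\varphi(x)}{h}$ is convex and non-negative. The ball of radius $\tau$ lies in the $\ell_1$-ball of radius $\tau'=\tau\sqrt n$. So on this ball the function is at most the sum of the $n$ central second differences of $\varphi$ with step $\tau'$ along the coordinate axes. The integral of such a difference over a segment parallel to its axis telescopes, and is at most $2\tau'^2$ since $\varphi$ is $1$-Lipschitz. Divide by $b\tau$ and sum over the axes and the functions. \qed
\end{proof}

Hence, for a small enough $\tau$, all measurements at $x$ have any prescribed accuracy with any prescribed probability less than one. For now we treat them as exact. Their errors are accounted for in Section \ref{s43}.

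Samples and measurements together give an estimate of $a$ whose error in a fixed direction is of order $1/k$, rather than $1/\sqrt k$. Let $V_0$ be a subspace and let $G_1,\dots,G_k$ be samples. Denote by $P_i$ the orthogonal projection onto $V_0+\operatorname{span}(G_1,\dots,G_i)$, and put
\begin{equation}\label{tilde}
\tilde a=\frac1k\sum_{i=1}^k\big(P_{i-1}a+(I-P_{i-1})G_i\big).
\end{equation}
This takes at most $\dim V_0+k-1$ measurements.

\begin{lemma}\label{est}
We have $\|\tilde a\|\le\sqrt2$ and $\tilde a-a\perp V_0$. For every fixed $h\in\R^n$,
$$
\E\|\tilde a-a\|^2\le\frac1k,\qquad\E\ip{\tilde a-a}{h}^2\le\frac{\dist(h,V_0)^2}{k^2}.
$$
\end{lemma}
\begin{proof}
Each term of \eqref{tilde} is a sum of two orthogonal vectors of norm at most one. Further, $k(\tilde a-a)=\sum_i(I-P_{i-1})(G_i-a)$ is a sum of martingale differences orthogonal to $V_0$. Put $v_i=(I-P_{i-1})G_i$. Bounding variances by second moments, we see that the two expectations are at most $k^{-2}\E\sum_i\|v_i\|^2$ and $k^{-2}\E\sum_i\ip{v_i}{h}^2$. The vectors $v_i$ have norm at most one and are orthogonal to each other and to $V_0$. Bessel's inequality completes the proof. \qed
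\end{proof}

\section{The Switching Method with Random Curvature Steps}\label{s4}

Let $(k,K)$ attain the minimum in \eqref{Nstar}. Then $k\le n$, since the pair $(n,n)$ is admissible. Put $r=\eps\sqrt{kK}$ and $\rho=\eps K/\sqrt k$. There are subspaces $S\subset S'$ with $\dim S=k$ and $\dim S'\le k+K$ such that
$$
\dist(x,S)\le r,\qquad\dist(x,S')\le\rho\qquad\text{for all }x\in Q.
$$
For a sufficiently large $C_0$, let $L=\lceil C_0\ln(1/\eps)\rceil\ge100$ and
$$
\theta=\frac{k}{KL^2},\quad\kappa=\frac\theta\eps,\quad p=\frac1{400kL^3},\quad\eta=4p\sqrt L,\quad N=\Big\lceil\frac{6\cdot10^4\,kL}{p\theta}\Big\rceil.
$$
Thus $N=O(kKL^6)$, and
\begin{equation}\label{ident}
\omega:=\frac{\kappa^2r^2}{k^2}=\frac{\theta}{L^2},\qquad\frac{\kappa^2\rho^2}{k}=\frac1{L^4}.
\end{equation}

The method maintains a convex function $U$ on $\R^n$, starting from
$$
U_0(x)=\tfrac12\ip{W_0x}{x}=\frac k2\Big(\|x\|^2+\frac{\dist(x,S)^2}{r^2}+\frac{\dist(x,S')^2}{\rho^2}\Big).
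$$
Let $Z=\int e^{-U}dx$, and let $\mu,\Sigma$ be the mean and the covariance matrix of the density $e^{-U}/Z$. Write $\|h\|_\Sigma^2=\ip{\Sigma h}{h}$. Let $e_1,\dots,e_k$ be a basis of $S$ which is orthonormal for this norm. Then $\Pi h=\sum_j\ip{h}{\Sigma e_j}e_j$ is the corresponding orthogonal projection onto $S$. By Lemma \ref{known}(iii),
\begin{equation}\label{cov}
\|h\|_\Sigma^2\le r^2\|h\|^2/k\qquad\text{for }h\in S^\perp.
\end{equation}
Finally, let $\psi$ be the Huber function: $\psi(t)=t^2/2$ for $|t|\le\sqrt L$, and $\psi(t)=\sqrt L|t|-L/2$ otherwise.

\begin{algorithm}[H]
\caption{Switching Method with Random Curvature Steps.}\label{alg}
\begin{algorithmic}[1]
\REQUIRE $\eps$, $Q$, $k$, $K$, $S$, $S'$.
\STATE $U:=U_0$
\FOR{$t=1,\dots,N$}
\STATE Compute $\mu,\Sigma$. Make the step of Section \ref{s3}, which defines $x^t$ and $a$.
\STATE Measure $\ip{a}{h_i}$ for $L$ independent vectors $h_i\sim\mathcal N(0,\Sigma)$.
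\STATE $\hat s:=\big(\frac1L\sum_i\ip{a}{h_i}^2\big)^{1/2}$, \ $w:=\min\{\kappa,1/(4\hat s)\}$
\IF{an independent event of probability $1-p$ occurs}
\STATE Draw a sample $G$ and a uniform index $j\in\{1,\dots,k\}$.
\STATE $\hat a:=(I-\Pi)G+k\ip{a}{\Sigma e_j}e_j$
\STATE $U(x):=U(x)+\eta w\ip{\hat a}{x-\mu}$ \hfill ``linear step''
\ELSE
\STATE Compute $\tilde a$ by \eqref{tilde} with $V_0=S+\Sigma S+\R\mu$.
\STATE $u:=w\tilde a/\max\{1,\|w\tilde a\|_\Sigma\}$
\STATE $U(x):=U(x)+\psi(\ip{u}{x-\mu})$ \hfill ``curvature step''
\ENDIF
\ENDFOR
\ENSURE the productive point $x^t$ with the least value of $f$, if there is one.
\end{algorithmic}
\end{algorithm}

Let $W=W_0+\sum uu^T$, where the sum is over the curvature steps made so far. Then $W_0\preceq\nabla^2U\preceq W$ almost everywhere. Let $H$ be the restriction of the quadratic form $W$ to $S^\perp$. We follow the potential
$$
\Phi=\ln Z+U(x_*)+\frac{1-\theta}{2}\ln\det H.
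$$
A superscript $+$ marks a quantity after the current step.

\subsection{The Effect of a Curvature Step}

A curvature step decreases $\ln Z$. The next lemma shows that the decrease covers the growth of $\frac12\ln\det H$ with constant exactly one, and leaves a surplus proportional to $\|\Pi u\|_\Sigma^2$. This surplus will pay for the large variance of $\hat a$.

\begin{lemma}\label{curv}
Let $s=\|u\|_\Sigma^2\le1$. Let $b$ be the Euclidean projection of $u$ onto $S^\perp$ and let $v=\ip{H^{-1}b}{b}$, so that $\det H^+=(1+v)\det H$. Then
$$
s-v\ge\|\Pi u\|_\Sigma^2,\qquad\ln\frac{Z^+}{Z}+\frac12\ln(1+v)\le-\frac{s-v}{L^2}+C_1e^{-L/2}.
$$
\end{lemma}
\begin{proof}
In this proof $x$ has the density $e^{-U}/Z$. Put $h=H^{-1}b\in S^\perp$ and $u'=u-\Pi u$. Integration by parts gives
$$
\E\big[\ip{u'}{x-\mu}\ip{\nabla U}{h}\big]=\ip{u'}{h}=v,\qquad\E\ip{\nabla U}{h}^2=\E\ip{\nabla^2U\,h}{h}\le v.
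$$
By the Cauchy--Schwarz inequality, $v\le\|u'\|_\Sigma^2=s-\|\Pi u\|_\Sigma^2$. This is the first claim.

Put $X(x)=\ip{u}{x-\mu}$, and let $Y$ be the sum of $X$ and an independent standard normal variable. Then $Y$ is log-concave, $\E Y^2=1+s\le2$, and its density is
$$
q(t)=\frac1{Z\sqrt{2\pi}}\int\exp\Big(-U(x)-\frac{(t-X(x))^2}{2}\Big)dx.
$$
Let $t'=t/(1+v)$. In the integrals for $q(\pm t)$ replace $x$ by $x\pm t'h$. As $\ip uh=v$, the exponents become $-U(x\pm t'h)-\frac12(\pm t'-X(x))^2$. Their average is at least
$$
-U(x)-\frac{t'^2v}{2}-\frac{X(x)^2+t'^2}{2}=-U(x)-\frac{X(x)^2}{2}-\frac{t^2}{2(1+v)}.
$$
Define $\beta$ by $1-\beta=\sqrt{1+v}\,\E e^{-X^2/2}$, and let $q_0$ be the density of $\mathcal N(0,1+v)$. By convexity of the exponential,
$$
\bar q(t):=\frac{q(t)+q(-t)}2\ge q(0)\,e^{-t^2/(2+2v)}=(1-\beta)q_0(t).
$$
So the function $\bar q-(1-\beta)q_0$ lies between $0$ and $\bar q$ and has integral $\beta$. Using Lemma \ref{known}(ii) for the tail, we obtain
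$$
1+s=\int t^2\bar q\,dt\le(1+v)+\beta L^2+\int_{|t|>L}t^2\bar q\,dt\le1+v+\beta L^2+Ce^{-L/2}.
$$
Thus $\beta\ge(s-v)/L^2-Ce^{-L/2}$. Since $e^{-\psi(t)}\le e^{-t^2/2}+e^{-L/2}$, we also have
$$
\sqrt{1+v}\;Z^+/Z=\sqrt{1+v}\;\E e^{-\psi(X)}\le1-\beta+\sqrt2\,e^{-L/2}.
$$
The inequality $\ln t\le t-1$ gives the second claim. \qed
\end{proof}

\subsection{The Expected Change of the Potential}

By the Chernoff bound for the $\chi^2$ distribution, with probability at least $1-2e^{-L/15}$,
\begin{equation}\label{chi}
\tfrac34\|a\|_\Sigma\le\hat s\le\tfrac32\|a\|_\Sigma.
\end{equation}
In that case, even if $\hat s$ is computed with an error of at most $1/(16\kappa)$,
\begin{equation}\label{w}
w\|a\|_\Sigma\le\tfrac12,\qquad\text{and either }w=\kappa\text{ or }w\|a\|_\Sigma\ge\tfrac18.
\end{equation}
Condition on everything up to line 5 of an iteration, and suppose that \eqref{margin} and \eqref{w} hold. Put $\sigma=w\|\Pi a\|_\Sigma$.

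\emph{Linear step.} We have $\E\hat a=a$. The number $\|(I-\Pi)G\|_\Sigma$ is the $\Sigma$-distance from $G$ to $S$, so it is at most $r/\sqrt k$ by \eqref{cov}. The two terms of $\hat a$ are $\Sigma$-orthogonal. Hence
$$
w^2\,\E\|\hat a\|_\Sigma^2\le k(\omega+\sigma^2),\qquad\eta w\|\hat a\|_\Sigma\le\eta\big(\sqrt{k\omega}+k/2\big)\le1/2.
$$
The matrix $H$ does not change. We apply \eqref{mgf} to $\ln(Z^+/Z)$ and use $6k\eta^2\le p/(4L^2)$. This gives
\begin{equation}\label{lin}
\E[\Phi^+-\Phi]\le-\eta w\Delta+\frac{p}{4L^2}(\omega+\sigma^2).
\end{equation}

\emph{Curvature step.} We have $\psi(t+t')\le\sqrt L|t|+t'^2/2$ and $\dist(x_*-\mu,V_0)\le r$. The rescaling in line 12 can only decrease $\psi$. By Lemma \ref{est},
\begin{equation}\label{atstar}
\E[U^+(x_*)-U(x_*)]\le\sqrt L\,w\Delta+\omega/2.
\end{equation}
For large $C_0$ we have $C_1e^{-L/2}\le\omega$, because $K\le2\eps^{-2}$. Also $\theta\le L^{-2}$ and $\ln(1+v)\ge v/2$. By Lemma \ref{curv}, the other two terms of $\Phi$ together change by at most
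\begin{equation}\label{rest}
\omega-\frac{s-v}{L^2}-\frac{\theta v}{4}\le\omega-\frac{\|\Pi u\|_\Sigma^2}{2L^2}-\frac{\theta s}{4}.
\end{equation}

Since $\tilde a-a\perp S$, Lemma \ref{est} and \eqref{cov} give $\E\|w(\tilde a-a)\|_\Sigma^2\le\omega$. So $\|w(\tilde a-a)\|_\Sigma\le1/16$ with probability at least $1/2$. On this event \eqref{w} gives $u=w\tilde a$, and also $s\ge1/256$ if $w<\kappa$. Moreover, $\tilde a-a\perp\Sigma S$ means that $\Pi\tilde a=\Pi a$, so $\|\Pi u\|_\Sigma=\sigma$ on this event. From \eqref{atstar} and \eqref{rest},
\begin{equation}\label{cur}
\E[\Phi^+-\Phi]\le\sqrt L\,w\Delta+\frac32\omega-\frac{\sigma^2}{4L^2}-\frac{\theta}{2048}\mathbf 1_{\{w<\kappa\}}.
\end{equation}

Now add \eqref{lin} and \eqref{cur} with weights $1-p$ and $p$. The terms with $\sigma^2$ have a non-positive sum, and $(1-p)\eta\ge2p\sqrt L$. If $w=\kappa$, then $\sqrt L\,w\Delta\ge\theta$ by \eqref{margin}. Since $2\omega\le\theta/5000$, for the whole iteration we get
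\begin{equation}\label{drift}
\E[\Phi^+-\Phi]\le p\Big(2\omega-\sqrt L\,w\Delta-\frac{\theta}{2048}\mathbf 1_{\{w<\kappa\}}\Big)\le-\frac{p\theta}{4000}.
\end{equation}

\subsection{The Number of Calls}\label{s43}

Suppose that $J_t$ of the first $t\le N$ steps were curvature steps. Integrating the quadratic upper bound for $U$ at $x_*$, we get
$$
Z\ge e^{-U(x_*)}(2\pi)^{n/2}(\det W)^{-1/2}.
$$
Initially $Z=(2\pi)^{n/2}(\det W_0)^{-1/2}$ and $U_0(x_*)\le3k/2$. Therefore
$$
\Phi_t-\Phi_0\ge-\frac{3k}{2}-\frac12\ln\frac{\det W/\det H}{\det W_0/\det H_0}-\frac\theta2\ln\frac{\det H}{\det H_0}.
$$
The matrix $W_0\succeq I$ is block diagonal for the decomposition into $S$, $S'\cap S^\perp$ and $S'^\perp$. Its last block is at least $k\rho^{-2}I$. Every vector $u$ has norm at most $2\kappa$, and $\ln(1+4N\kappa^2)\le L$ for large $C_0$. The determinant of a positive definite matrix is at most the product of the determinants of its diagonal blocks. So the first logarithm is at most $kL$. The second is at most $KL+4J_t\kappa^2\rho^2/k$, where for the last block we used $\ln\det(I+A)\le\operatorname{tr}A$. By \eqref{ident},
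\begin{equation}\label{floor}
\Phi_t-\Phi_0\ge-kL-2\theta J_t/L^4.
\end{equation}

We return to the errors of the measurements. Fix the state at the beginning of an iteration. Then $\Phi^+-\Phi$ is a continuous function of $x_*\in Q$ and of the vector $w\hat a$ or $w\tilde a$, which lies in a bounded set determined by the state. The directions measured in lines 8 and 11 do not depend on the results of the measurements in that iteration. By uniform continuity there is an accuracy of measurements, depending only on the state and on $h_1,\dots,h_L$, which ensures three things:
\begin{itemize}
\item the error in $\hat s$ is at most $1/(16\kappa)$;
\item the computed vector $u$ has norm at most $2\kappa$;
\item for the computed $w$, the errors change $\Phi^+$ by at most $10^{-5}p\theta$.
\end{itemize}
By Lemma \ref{fd} and Markov's inequality, we can choose $\tau$ so that this accuracy holds in all directions with probability at least $1-1/(24N)$. Call an iteration \emph{faulty} if this fails, or if the exact $\hat s$ violates \eqref{chi}. For large $C_0$, the probability that some iteration is faulty is at most $1/12$.

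Let $t_*\le N$ be the number of iterations completed before the first one which is faulty or whose point $x^t$ is an $\eps$-solution. Both events are determined before line 6. By \eqref{drift} and \eqref{floor}, the process
$$
\Phi_t-\Phi_0+kL+\frac{2\theta J_t}{L^4}+\frac{p\theta\,t}{5000},
$$
stopped at $t_*$, is a non-negative supermartingale. It starts at $kL$ and is never smaller than its last term. Hence $\E t_*\le5000kL/(p\theta)\le N/12$, and $\Prob(t_*=N)\le1/12$. If some $x^t$ is an $\eps$-solution, then so is the output.

An iteration uses $O(L)$ calls, and a curvature step uses at most $4k$ more. We stop the method if the number of curvature steps is about to exceed $12pN$, which has probability at most $1/12$. The total number of calls is then $O(NL)$. We have proved the following result.

\begin{theorem}\label{upper}
For every convex body $Q$ with $d_1=1$, every $0<\eps\le1/2$ and every problem \eqref{prob}--\eqref{oracle}, Algorithm \ref{alg} finds an $\eps$-solution with probability at least $3/4$, using at most $C\,N_*(\eps)\ln^7(1/\eps)$ calls.
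\end{theorem}

\begin{remark}
The Slater condition is not needed. The search for a violated constraint is made once per iteration, and all other calls involve only the selected function. Since values are exact, the best output of $j$ independent runs fails with probability at most $4^{-j}$.
\end{remark}

\section{The Lower Bound}\label{s5}

In this section $k\le K$ and $r,\rho>0$ are new parameters. Suppose that, in some orthonormal coordinates,
\begin{equation}\label{contain}
Q\supset\{(y,z,0):\ y\in\R^k,\ \|y\|\le r,\ \ z\in\R^K,\ \|z\|\le\rho\}.
\end{equation}
Put $\ell=\ln(2K)$ and suppose also that
\begin{equation}\label{small}
\eps\le\frac1{900}\min\Big\{\frac{r}{\sqrt{kK\ell}},\ \frac{\rho\sqrt k}{K}\Big\}.
\end{equation}

\emph{The instance.} Let $\Gamma$ be a $K\times k$ matrix with independent standard normal entries. Denote its rows by $\gamma_1,\dots,\gamma_K$ and their sum by $s$. Let $\bar z$ be the mean of the coordinates of $z$. We take $g\equiv-1$ and
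$$
3f(x)=\max_{1\le i\le K}\big(\lambda\ip{\gamma_i}{y}+z_i-\bar z\big)+(\|y\|-r)_+,\qquad\lambda=\frac15\min\Big\{\frac1{k\sqrt\ell},\frac{\rho}{r\sqrt K}\Big\}.
$$
The oracle takes the least maximizing index $i$ and forms the corresponding subgradient. It draws a uniform $j\in\{1,\dots,k\}$ and replaces $\gamma_i$ in this subgradient by $k\gamma_{ij}$ times the $j$-th coordinate vector.

Consider the events
\begin{equation}\label{good}
\max_{i,j}|\gamma_{ij}|\le5\sqrt\ell,\qquad\sum_i\Big\langle\gamma_i-\frac sK,\frac{s}{\|s\|}\Big\rangle^2\le25K,\qquad\|s\|\ge\frac{\sqrt{kK}}{30}.
\end{equation}
The first fails with probability at most $0.001$, by the union bound. The sum in the second has the law $\chi^2_{K-1}$, because the centred rows are independent of $s$. So it fails with probability at most $0.04$. The third fails with probability $\Prob(\chi_k^2<k/900)\le(e/900)^{k/2}\le0.055$. Hence \eqref{good} holds with probability at least $0.9$.

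Suppose that it holds. Then $k\lambda|\gamma_{ij}|\le1$, so the oracle satisfies \eqref{oracle}. The point with $y=-rs/\|s\|$ and $z_i=-\lambda\ip{\gamma_i-s/K}{y}$ lies in the set \eqref{contain}. All terms of the maximum are equal there, and we get
$$
3f(x_*)\le-\frac{\lambda r}{K}\|s\|\le-\frac{\lambda r}{K}\cdot\frac{\sqrt{kK}}{30}.
$$
For an arbitrary point $x$ put $h=-y/\max\{r,\|y\|\}$. The maximum is at least the average, and $\lambda\|s\|/K\le1$. Therefore $3f(x)\ge-\lambda r\ip sh/K$. Condition \eqref{small} says that $3\eps\le\lambda r\sqrt{kK}/(60K)$. So a method which succeeds with probability $3/4$ on every admissible problem produces a vector $h$ with
\begin{equation}\label{corr}
\|h\|\le1,\qquad\Prob\big(\ip sh\ge\sqrt{kK}/60\big)\ge0.75\cdot0.9=0.675.
\end{equation}

\emph{The information in $T$ calls.} Fix the random choices of the method and the indices $j_1,\dots,j_T$ of the oracle. At the $t$-th point $(y^t,z^t,\dots)$ we reveal the least maximizing index $i_t$ and the numbers $\ip{\gamma_{i_t}}{y^t}$ and $\gamma_{i_tj_t}$. They determine the answer of the oracle. Let $\mathcal F$ be the record of these data.

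For a fixed sequence $\iota\in\{1,\dots,K\}^T$ consider also the \emph{forced run}, in which we use $\iota_t$ in place of $i_t$, whether or not it is a maximizer. The method is extended arbitrarily to inconsistent answers. Let $\mathcal F_\iota$ be the record of this run. It consists of $2T$ adaptively chosen linear functionals, each of a single row. By induction, given $\mathcal F_\iota$, the rows are independent and Gaussian on affine subspaces.

The true indices equal $\iota$ exactly when each $\iota_t$ is the least maximizer in the forced run, and then $\mathcal F=\mathcal F_\iota$. Given $\mathcal F_\iota$, the value of the term $\iota_t$ is known. So this event is a system of linear inequalities, each involving one row. Consequently, \emph{given $\mathcal F$, the rows are independent and log-concave}.

Put $M=\E[\Gamma\mid\mathcal F]$, with rows $m_i$. For $i\ne i'$, conditional independence gives $\E\ip{m_i}{m_{i'}}=\E\ip{\gamma_i}{\gamma_{i'}}=0$. Thus, with the Frobenius norm,
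$$
\E\big\|\E[s\mid\mathcal F]\big\|^2=\E\|M\|_F^2.
$$
Let $B=M/\|M\|_F$, regarded as a function of the record and set to zero where it is undefined. By Jensen's inequality,
$$
\E\|M\|_F^2\le\E\ip{\Gamma}{B(\mathcal F)}^2\le\E\max_\iota\ip{\Gamma}{B(\mathcal F_\iota)}^2.
$$
For fixed $\iota$, orthonormalize the $2T$ functionals of the forced run, followed by $B(\mathcal F_\iota)$. Each resulting non-zero functional of $\Gamma$ is standard normal, given the preceding ones. Since $\|B\|_F\le1$, the variable $\ip{\Gamma}{B(\mathcal F_\iota)}^2$ is stochastically dominated by $\chi^2_{2T+1}$. Now $\E\exp(\chi^2_{2T+1}/4)=2^{T+1/2}$, and there are $K^T$ sequences $\iota$. For $T\ge1$ it follows that
$$
\E\big\|\E[s\mid\mathcal F]\big\|^2\le4\ln\big(K^T2^{T+1/2}\big)\le6T\ell.
$$
For $T=0$ the left side is zero.

Given $\mathcal F$, the variable $\ip sh$ is log-concave. If $\|\E[s\mid\mathcal F]\|<\sqrt{kK}/60$, then by Lemma \ref{known}(i) the event in \eqref{corr} has conditional probability at most $1-1/e$. We use Markov's inequality and average over the choices that we fixed. This gives
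$$
0.675\le1-\frac1e+\frac{3600\cdot6\,T\ell}{kK},
$$
and we arrive at the following statement.

\begin{theorem}\label{lower}
If \eqref{contain} and \eqref{small} hold, then $\mathcal C(Q,\eps)\ge10^{-6}\,kK/\ln(2K)$. This is true already for problems without functional constraints.
\end{theorem}

Now let $Q$ be an ellipsoid centred at the origin, with $d_1=1$. Put $q=\lceil1800^2\ln(4/\eps^2)\rceil$, $\eps'=\sqrt q\,\eps$ and $T_0=\lceil N_*(\eps')/4\rceil-1$. Suppose first that $T_0\ge1$, so that $4T_0<N_*(\eps')\le8T_0$. We claim that there are $k\le K\le T_0$ with
\begin{equation}\label{select}
kK\ge T_0/16,\qquad d_k\ge\eps'\sqrt{kK/2},\qquad d_{k+K}\ge\eps'K/\sqrt k.
\end{equation}
Let $k_0=\lfloor\sqrt{T_0}\rfloor$. If $d_{k_0+1}>\eps'\sqrt{T_0}$, take $k=K=\lceil k_0/2\rceil$. Otherwise let $k\le k_0$ be the least positive integer with $d_{k+1}\le\eps'\sqrt{T_0}$, and let $K=\lceil T_0/k\rceil$. Then $T_0\le kK\le2T_0$. The pair $(k,2K)$ has product less than $N_*(\eps')$, so it violates the last condition in \eqref{Nstar}. Hence $d_{k+K}\ge d_{2K+1}>2\eps'K/\sqrt k$. The bound on $d_k$ follows from this if $k=1$, and from the minimality of $k$ if $k>1$. This proves \eqref{select}.

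The ellipsoid satisfies \eqref{contain} with $r=d_k/\sqrt2$ and $\rho=d_{k+K}/\sqrt2$. As $K\le2\eps^{-2}$, the choice of $q$ gives \eqref{small}. By \eqref{scale}, $kK\ge N_*(\eps)/(128q)$, and Theorem \ref{lower} applies. In the remaining case $T_0=0$ we have $N_*(\eps)\le4q$, and at least one call is needed to tell $f=x_1$ from $f=-x_1$. Together with Theorem \ref{upper}, this gives our main result.

\begin{theorem}\label{main}
There is an absolute constant $C$ such that, for every $n$, every ellipsoid $Q\subset\R^n$ with semi-axes $1=d_1\ge\dots\ge d_n>0$ and every $0<\eps\le1/2$,
$$
\frac{N_*(\eps)}{C\ln^2(1/\eps)}\le\mathcal C(Q,\eps)\le C\,N_*(\eps)\ln^7(1/\eps).
$$
\end{theorem}

\begin{remark}
After a linear change of variables, Theorem \ref{main} describes problems on the unit ball, the domain of the experiments in \cite{Alk}, whose stochastic subgradients lie in a known ellipsoid with semi-axes $d_j$.
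\end{remark}

\section{Examples}\label{s6}

Here $n>2\eps^{-2}$, and logarithmic factors are omitted from the complexities.

\begin{example}
Let $d_j=j^{-\alpha}$ with $\alpha>0$, and put $D=4\alpha^2+6\alpha+3$. Up to constants depending on $\alpha$, the conditions in \eqref{Nstar} are $k^{2\alpha+1}K\ge\eps^{-2}$ and $K^{2\alpha+2}/k\ge\eps^{-2}$. Raising them to the powers $(2\alpha+3)/D$ and $2\alpha/D$ and multiplying, we get $kK\ge\eps^{-(8\alpha+6)/D}$. Equality holds for $k=\eps^{-(4\alpha+2)/D}$ and $K=\eps^{-(4\alpha+4)/D}$. So the complexity is
$$
\eps^{-\frac{8\alpha+6}{4\alpha^2+6\alpha+3}}.
$$
For every $\alpha>0$ this is smaller than the estimate $\eps^{-2}$ of stochastic mirror descent. It is also smaller than the estimate $\eps^{-2/\alpha}$ obtained by applying \cite{Prot,LSV} to the first $\eps^{-1/\alpha}$ axes, see Table \ref{tab}.
\end{example}

\begin{table}[H]
\centering
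\caption{The exponent of $1/\eps$ for the ellipsoid with semi-axes $j^{-\alpha}$.}\label{tab}
\begin{tabular}{|l|c|c|c|}
\hline
 & $\ \alpha=1/2\ $ & $\ \alpha=1\ $ & $\ \alpha=2\ $\\ \hline
Stochastic mirror descent & $2$ & $2$ & $2$\\
Values only, on the leading axes & $4$ & $2$ & $1$\\
Theorem \ref{main} (optimal) & $10/7$ & $14/13$ & $22/31$\\ \hline
\end{tabular}
\end{table}

\begin{example}
Let $n_0$ semi-axes equal $1$ and let the others equal $\delta<1$. In \eqref{Nstar}, a choice $k<n_0$ forces $kK\ge\eps^{-2}$. Among the choices $k\ge n_0$ the best one, up to a constant, is $k=n_0$. The complexity is
$$
\min\Big\{\frac1{\eps^2},\ \ n_0^2+\frac{n_0^{3/2}\delta}{\eps}+\frac{\delta^2}{\eps^2}\Big\}.
$$
Take $\eps\le n_0^{-5/4}$ and $\delta=n_0\eps$. Then each of the two groups of variables alone can be handled with $n_0^2$ calls, while the two together require $n_0^{5/2}$.
\end{example}

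\begin{example}
The $\ell_1$-ball satisfies \eqref{contain} with $r=1/(2\sqrt k)$ and $\rho=1/(2\sqrt K)$. Theorem \ref{lower} with $K=\lceil k^{3/2}\rceil$ gives the lower bound $\eps^{-10/7}$. So the rate $\eps^{-1}$ of \cite{BGMM,Log} cannot be reached with stochastic subgradients, even with exact values. We have no matching upper bound here, because the Kolmogorov widths of this set decay too slowly.
\end{example}

\section{Conclusions}

We determined, up to logarithmic factors, the complexity of convex problems with exact values and stochastic subgradients on every ellipsoid. Any polynomial decay of the axes lowers the exponent $2$, and the optimal exponent is attained by a method which may step along any violated constraint. The results concern the number of oracle calls. Algorithm \ref{alg} uses moments of log-concave distributions and finite differences with a very small step, and we make no claim about its running time or its behaviour under rounding. The complexity on the simplex and on the $\ell_1$-ball remains open.

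\begin{thebibliography}{99}
\bibitem{ABRW} Agarwal, A., Bartlett, P.L., Ravikumar, P., Wainwright, M.J.: Information-theoretic lower bounds on the oracle complexity of stochastic convex optimization. IEEE Trans. Inf. Theory \textbf{58}(5) (2012)
\bibitem{Alk} Alkousa, M.S.: On modification of an adaptive stochastic mirror descent algorithm for convex optimization problems with functional constraints. arXiv:1904.09513 (2019)
\bibitem{Bay} Bayandina, A., Dvurechensky, P., Gasnikov, A., Stonyakin, F., Titov, A.: Mirror descent and convex optimization problems with non-smooth inequality constraints. arXiv:1710.06612 (2017)
\bibitem{BL} Brascamp, H.J., Lieb, E.H.: On extensions of the Brunn--Minkowski and Pr\'ekopa--Leindler theorems, including inequalities for log concave functions, and with an application to the diffusion equation. J. Funct. Anal. \textbf{22} (1976)
\bibitem{BGMM} Bullins, B., Guzm\'an, C., Mart\'inez-Rubio, D., Molina, M.: The first-order oracle complexity of Lipschitz convex optimization in nondual settings. arXiv:2609.20687 (2026)
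\bibitem{CO} Cutkosky, A., Orabona, F.: Black-box reductions for parameter-free online learning in Banach spaces. In: COLT (2018)
\bibitem{DHK} Dani, V., Hayes, T.P., Kakade, S.M.: The price of bandit information for online optimization. In: NIPS (2007)
\bibitem{HAK} Hazan, E., Agarwal, A., Kale, S.: Logarithmic regret algorithms for online convex optimization. Mach. Learn. \textbf{69} (2007)
\bibitem{HEK} van der Hoeven, D., van Erven, T., Kot{\l}owski, W.: The many faces of exponential weights in online learning. In: COLT (2018)
\bibitem{Ker} Kerger, P.: Closing the oracle-complexity gap in derivative-free convex optimization: a near-quadratic lower bound from exact function values. arXiv:2607.13335 (2026)
\bibitem{LSV} Lee, Y.T., Sidford, A., Vempala, S.S.: Efficient convex optimization with membership oracles. In: COLT (2018)
\bibitem{Log} Loginov, T., Gasnikov, A., Dorn, Y., Shestakov, A., Tupitsa, N., Osmanov, O., Dvinskikh, D.: The complexity of convex optimization with mismatched geometry. arXiv:2609.32910 (2026)
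\bibitem{LV} Lov\'asz, L., Vempala, S.: The geometry of logconcave functions and sampling algorithms. Random Struct. Algorithms \textbf{30}(3) (2007)
\bibitem{MJ} Mahdavi, M., Jin, R.: MixedGrad: an $O(1/T)$ convergence rate algorithm for stochastic smooth optimization. arXiv:1307.7192 (2013)
\bibitem{GES} Maheswaranathan, N., Metz, L., Tucker, G., Choi, D., Sohl-Dickstein, J.: Guided evolutionary strategies: augmenting random search with surrogate gradients. In: ICML (2019)
\bibitem{MMMW} Meyer, R.A., Musco, C., Musco, C., Woodruff, D.P.: Hutch++: optimal stochastic trace estimation. In: SOSA (2021)
\bibitem{NJLS} Nemirovski, A., Juditsky, A., Lan, G., Shapiro, A.: Robust stochastic approximation approach to stochastic programming. SIAM J. Optim. \textbf{19}(4) (2009)
\bibitem{NY} Nemirovsky, A.S., Yudin, D.B.: Problem Complexity and Method Efficiency in Optimization. Wiley (1983)
\bibitem{Polyak} Polyak, B.T.: A general method of solving extremum problems. Soviet Math. Dokl. \textbf{8} (1967)
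\bibitem{Prot} Protasov, V.Yu.: Algorithms for approximate calculation of the minimum of a convex function from its values. Math. Notes \textbf{59} (1996)
\bibitem{Ston} Stonyakin, F.S., Alkousa, M.S., Stepanov, A.N., Barinov, M.A.: Adaptive mirror descent algorithms in convex programming problems with Lipschitz constraints. Trudy Inst. Mat. Mekh. UrO RAN \textbf{24}(2) (2018)
\end{thebibliography}
\end{document}
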